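\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

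\title{The Price of Robustness for\\ One-Layer ReLU Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic learning of the distribution of $\relu(Wz+b)\in\R^d$, where $z$ is a standard Gaussian and $b$ is non-negative. The samples come from an arbitrary distribution within total variation distance $\eta$ of such a model. Without the ReLU, error $\widetilde O(\eta)$ is achievable in polynomial time for every $W$. We show that with the ReLU, the price of polynomial running time is a factor polynomial in the condition number $\kappa$ of $WW^T$. Our algorithm has error $O(\kappa^6\eta\ln^2(1/\eta))$, independent of the dimension, and uses $\widetilde O(d^2/\eta^2)$ samples. Conversely, if continuous Learning with Errors (LWE) is exponentially hard, no polynomial-time algorithm has error $d^{o(1)}\eta$ when $\kappa\le d$. This holds even if $W$ is known and the algorithm may output any efficient sampler, such as a deep network. An algorithm that must output a one-layer network cannot reach error $0.99$ at $\eta=d^{-o(1)}$. Under subexponential hardness of LWE, no efficient sampler with error $0.99$ can be found at $\eta=1/\mathrm{polylog}(d)$. The key observation is that the activation pattern of one ReLU layer can act as the input of a garbled branching program whose secret is the bias vector.
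\end{abstract}

\section{Introduction}
Real data never come exactly from the generative model that is fitted to them. A useful guarantee should therefore survive a small amount of model error. For a network with one linear layer, that is, a Gaussian, such a guarantee is known. If the data distribution is within total variation (TV) distance $\eta$ of a Gaussian, a polynomial-time algorithm finds a Gaussian within distance $\widetilde O(\eta)$, whatever the dimension and the covariance~\cite{DKKLMS16}. We ask what remains of this theorem after one ReLU is applied to each output.

\begin{definition}[\cite{WDS19}]
For $W\in\R^{d\times k}$ and $b\in\R^d$, the rectified Gaussian $\D(W,b)$ is the law of $\relu(Wz+b)$ with $z\sim\N(0,I_k)$.
\end{definition}

Wu, Dimakis and Sanghavi~\cite{WDS19} learn $\D(W,b)$ to TV distance $\eps$ from $\widetilde O(\kappa^2d^2/\eps^2)$ clean samples, when $b\ge0$ and $WW^T$ has condition number $\kappa$. They ask for algorithms in the agnostic setting, and they ask whether the dependence on $\kappa$ is needed. We answer the first question, and show that in the agnostic setting this dependence is computationally unavoidable.

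\begin{definition}
For a distribution $Q$ on $\R^d$, let $\OPT_\kappa(Q)$ be the infimum of $\TV(Q,\D(W,b))$ over all $b\ge0$ and all $W$ such that $WW^T$ has condition number at most $\kappa$. A learner has \emph{approximation factor} $\alpha$ if, given $\kappa,\eps,\delta$ and i.i.d.\ samples from any $Q$, it outputs with probability at least $1-\delta$ a distribution $H$ with $\TV(H,Q)\le\alpha\,(\OPT_\kappa(Q)+\eps)$.
\end{definition}

Our results are as follows.
\begin{itemize}
\item We give a polynomial-time learner with approximation factor $O(\kappa^6\ln^2(1/\eps))$ that uses $\widetilde O(d^2/\eps^2)$ samples (Theorem~\ref{thm:alg}). To our knowledge it is the first efficient robust learner for this model whose TV error does not grow with $d$.
\item We show that a power of $\kappa$ is necessary. If continuous LWE is exponentially hard, then no polynomial-time learner has factor $\kappa^{o(1)}\mathrm{polylog}(d/\eps)$, whatever efficient sampler it outputs (Theorem~\ref{thm:clwe}(a)). Up to logarithms, the achievable factor is thus $\kappa^{\Theta(1)}$. On the same instances an exponential-time learner has factor $3$ (Claim~\ref{claim:stat}).
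\item We show that a vanishing fraction of outliers can prevent learning altogether. For $\kappa=d$, error $0.99$ is out of reach at $\OPT=d^{-o(1)}$ for learners that output a one-layer network (Theorem~\ref{thm:clwe}(b)). It is out of reach at $\OPT=1/\mathrm{polylog}(d)$ for learners that output any sampler, assuming subexponential hardness of LWE (Theorem~\ref{thm:lwe}).
\item All the lower bounds come from one construction (Lemma~\ref{lem:embed}). It encodes a supervised regression problem, whose features are computed by a branching program, as \emph{unlabeled} samples of a single ReLU layer with known weights.
\end{itemize}

{\bf Notation.} We write $x(i)$ or $x_i$ for a coordinate of $x$, and $[N]=\{1,\dots,N\}$. The symbol $\norm{\cdot}$ is the Euclidean or operator norm, and $\norm{\cdot}_F$ is the Frobenius norm. TV distance takes values in $[0,1]$. If $f$ is a possibly randomized map, $f(P)$ is the law of $f(x)$ for $x\sim P$. The standard normal distribution function is $\Phi$. We often use that maps do not increase TV distance, and that $\TV(\N(\mu,I),\N(\mu',I))\le\norm{\mu-\mu'}/2$.

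\section{Related Work}

{\bf Learning rectified Gaussians.} After~\cite{WDS19}, Jalal et al.~\cite{JKURP23} bounded the sample complexity of a conditional version of the model, and Bhattacharyya et al.~\cite{BDGW25} treated more general censoring. Both assume clean samples. The closest earlier work is by Bulusu et al.~\cite{BJGV22}, who allow outliers. They estimate each bias, row norm and angle separately, using filters based on medians and trimmed means. Entrywise error bounds give TV bounds that grow with $d$. Chen, Li and Li~\cite{CLL22} prove a statistical query lower bound for generators with a hidden layer. Our model has no hidden layer, and it is easy to learn from clean samples.

{\bf Robust statistics.} Efficient robust estimation in high dimension began with~\cite{DKKLMS16,LRV16}. Our algorithm calls a robust mean estimator~\cite{DKP20}. It borrows iterative refinement of a covariance from~\cite{DKKLMS16}, and the use of Poincar\'e inequalities from~\cite{KSS18}. For Gaussians, the computational gaps in TV error are only logarithmic~\cite{DKS17}. Other barriers are known for robust subspace recovery~\cite{HM13}, for mean estimation under moment assumptions~\cite{HL19}, and for estimation under unknown missingness~\cite{VPHK26}.

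{\bf Cryptographic hardness of learning.} Lower bounds for noisy halfspaces~\cite{Dan16,DKMR22,Tie23} match a hard function by a low-degree polynomial on typical inputs. We use this idea too. Those proofs are free to choose the distribution of the features. Here the only input is a hidden Gaussian, so the ReLU layer itself must produce the features. Our way of doing so is a real-valued analogue of partial garbling~\cite{IW14}. Theorem~\ref{thm:lwe} follows Kearns et al.~\cite{KMRRSS94} in using a pseudorandom function against samplers, and its function is a nested LWE construction in the style of~\cite{BPR12,BLMR13}. Theorem~\ref{thm:clwe} uses a rejection kernel in the spirit of~\cite{BBH18,LBP24}. It also calls the learner repeatedly on the learner's own output, one block of bits at a time, which is reminiscent of~\cite{BKW03}.

\section{Identifiability}
Our hard instances have a known $W$ with $WW^T\succeq I_d/d$, and a bias in $[0,1]^d$. We first record that few samples identify a good model on such instances. The lower bounds are therefore purely computational.

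\begin{claim}\label{claim:stat}
Fix $W$ with $WW^T\succeq I_d/d$. From $\widetilde O(d/\eps^2)$ samples of any $Q$, an exponential-time algorithm finds, with probability $0.99$, a vector $\widehat b$ such that
\[\TV(\D(W,\widehat b),Q)\le3\min_{b\in[0,1]^d}\TV(\D(W,b),Q)+\eps .\]
\end{claim}
\begin{proof}
A grid of biases with spacing $\eps/(10d)$ covers the family to TV distance $\eps/10$, and it has $\exp(O(d\ln(d/\eps)))$ points. Among $M$ candidates, the minimum distance estimate has error at most three times the best error plus $\eps/2$, given $O(\ln(M)/\eps^2)$ samples~\cite[Chapter 6]{DL01}.
\end{proof}

\section{Algorithm}
Until the last step of the analysis we assume that we know a number $\eta$ with $\TV(Q,\D(W^*,b^*))\le\eta$. Here $b^*\ge0$, and $\Sigma^*=W^*W^{*T}$ has condition number at most $\kappa$. We also assume that $\eta$ and $\kappa^6\eta\ln^2(1/\eta)$ are below a small absolute constant, since the theorem is otherwise trivial. Proofs not given in the main text are in the appendix.

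\subsection{Intuition}
Outliers can move any one-dimensional estimate by about $\eta$. Estimating the $d^2$ entries of $\Sigma^*$ one at a time therefore gives an error bound of order $d\eta$. We use coordinatewise estimates only to standardize the data. We then estimate all first and second moments together, as the mean of one long vector, and invert the map from parameters to moments. Robust mean estimation is most accurate when the covariance is known, so we repeat the estimate with a covariance simulated from the current model.

\begin{algorithm}[ht]
\caption{Robustly learning a one-layer ReLU generative model}\label{alg}
\KwIn{$\kappa$, $\eta$, and samples from $Q$ (each step uses fresh samples).}
\KwOut{A Gaussian $\N(\widehat b,\widehat\Sigma)$.}
For each $i$, let $t_i$ and $t_i+s_i$ be the empirical quantiles of $x_i$ at levels $1/2$ and $\Phi(1)$. Replace each later sample $x$ by $y$, where $y_i=\relu((x_i-t_i)/s_i)$\;
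Let $y_0$ be a robust estimate of $\E y$. Put $\bar y=(y-y_0)/\sqrt\kappa$ and $T(y)=(\bar y,\bar y\bar y^T)$\;
Estimate $\E T$ by Fact~\ref{fact:mean}(a), and convert it to a Gaussian $\widehat\N$ by Lemma~\ref{lem:invert}\;
\For{$O(\ln\ln(1/\eta))$ rounds}{
 By simulation, compute an estimate $\Gamma$ of the covariance of $T$ under $\relu(\widehat\N)$\;
 Estimate $\E T$ by applying Fact~\ref{fact:mean}(b) to $(T+\N(0,K_0I-\Gamma))/\sqrt{K_0}$, where $K_0$ is a large constant\;
 Update $\widehat\N$ by Lemma~\ref{lem:invert}\;}
Return the image of $\widehat\N$ under $g\mapsto(t_i+s_ig_i)_{i\in[d]}$\;
\end{algorithm}

\subsection{Standardize the Coordinates}
\begin{lemma}\label{lem:norm}
Given $O(\ln(d/\delta)/\eta^2)$ samples, with probability $1-\delta$ the map of Step 1 sends $\D(W^*,b^*)$ to $\relu(\N(\mu,S))$, where $\N(\mu,S)$ is the image of $\N(b^*,\Sigma^*)$ under $g\mapsto((g_i-t_i)/s_i)_i$. Write $S_{ij}=\sigma_i\sigma_j\rho_{ij}$ with $\rho_{ii}=1$. Then $|\mu_i|+|\sigma_i-1|=O(\eta)$, and the eigenvalues of $(\rho_{ij})$ lie in $[1/\kappa,\kappa]$.
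\end{lemma}
\begin{proof}
Put $w_i=(\Sigma^*_{ii})^{1/2}$. The $p$-quantile of the clean $i$-th coordinate is $\relu(b^*_i+w_i\Phi^{-1}(p))$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical $p$-quantile lies between the clean quantiles at levels $p\pm2\eta$. Since $b_i^*\ge0$, we get $t_i\ge0$ and $|t_i-b_i^*|+|s_i-w_i|=O(\eta w_i)$. Because $t_i\ge0$, we have $\relu(\relu(g_i)-t_i)=\relu(g_i-t_i)$. Finally, $(\rho_{ij})$ is the correlation matrix of $\Sigma^*$, and each $w_i^2$ lies between the extreme eigenvalues of $\Sigma^*$.
\end{proof}

\subsection{Estimate the Moments}
\begin{fact}[\cite{DKP20}]\label{fact:mean}
Let $X$ be a random vector in $\R^D$. Given $\widetilde O((D+\ln(1/\delta))/\eta^2)$ samples from a distribution within TV distance $\eta$ of the law of $X$, a polynomial-time algorithm estimates $\E X$, with probability $1-\delta$, up to Euclidean error
\begin{itemize}
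\item[(a)] $O(\sqrt{\eta\norm{\Cov X}})$ in general;
\item[(b)] $O(\eta\ln(1/\eta)+\sqrt{\eta\chi})$, if $\norm{\Cov X-I}\le\chi\le1/2$ and $\norm{\ip{v,X-\E X}}_{L^p}=O(p)$ for all unit $v$ and all $p\ge2$.
\end{itemize}
\end{fact}
This combines Theorems 1.3, 1.4 and 1.8 of~\cite{DKP20}. For (b), apply their Theorem 1.8 to the whitened vector, with moment order about $\ln(1/\eta)$. In their terminology, undoing the whitening turns an $(\eta',\gamma)$-stable set into an $(\eta',2\gamma+\sqrt{\eta'\chi})$-stable set.

\begin{lemma}\label{lem:conc}
Let $y\sim\relu(\N(\mu',S'))$ with $\norm{S'}\le2\kappa$ and $\norm{\E y-y_0}=O(\sqrt\kappa)$. Then $\norm{\ip{v,T(y)-\E T(y)}}_{L^p}=O(p)$ for all unit $v$ and $p\ge2$. If $y'$ satisfies the same hypotheses and its law is within TV distance $\Delta\le1/10$ of that of $y$, then
\[\norm{\Cov T(y)-\Cov T(y')}=O(\Delta\ln^2(1/\Delta)).\]
\end{lemma}

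\subsection{Estimate $WW^T$ and $b$}
An error in one bias affects a whole row of the estimated covariance. The next lemma shows that this costs no factor of $d$.

\begin{lemma}\label{lem:invert}
Let $y\sim\relu(\N(\mu,S))$ be as in Lemma~\ref{lem:norm}. Suppose we are given $\E y$ and $\Cov y$ up to error $e\ge\eta$, in Euclidean and Frobenius norm. Then we can compute in polynomial time a Gaussian within TV distance $O(\kappa^2e)$ of $\N(\mu,S)$, whose covariance has its eigenvalues in $[1/(2\kappa),2\kappa]$.
\end{lemma}

\begin{theorem}\label{thm:alg}
Let $\kappa\ge1$ and $\eps,\delta\in(0,1/2)$. There is an algorithm that takes $\widetilde O((d^2+\ln(1/\delta))/\eps^2)$ samples from an arbitrary $Q$, runs in time $\mathrm{poly}(d,1/\eps,\ln(1/\delta))$, and with probability at least $1-\delta$ outputs $\widehat\Sigma$ and $\widehat b$ such that
\[\TV\big(\D(\widehat\Sigma^{1/2},\widehat b),Q\big)=O\big(\kappa^6\eta\ln^2(2/\eta)\big),\qquad\text{where }\eta=\OPT_\kappa(Q)+\eps .\]
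\end{theorem}
\begin{proof}
First suppose that $\eta$ is known, and run Algorithm~\ref{alg}. We divide the failure probability among the logarithmically many steps and assume that all succeed. Below, $y$ has the clean law $\relu(\N(\mu,S))$.

We have $\norm S\le2\kappa$, so the Gaussian Poincar\'e inequality gives $\Cov y\preceq2\kappa I$. By Fact~\ref{fact:mean}(a), $\norm{y_0-\E y}=O(\sqrt{\kappa\eta})$. An estimate of $\E T$ with error $e\in[\eta,1]$ thus gives $\E y$ and $\Cov y$ with error $O(\kappa e)$. By Lemma~\ref{lem:invert} it gives
\begin{equation}\label{eq:conv}
\TV(\widehat\N,\N(\mu,S))=O(\kappa^3e).
\end{equation}
Lemma~\ref{lem:conc} shows that $\norm{\Cov T}=O(1)$. So after Step 3 the distance is $O(\kappa^3\sqrt\eta)$, which is below a small constant $\Delta_0$.

Suppose a round begins with distance at most $\Delta\in[\eta,\Delta_0]$, and let $y'\sim\relu(\widehat\N)$. Both $y$ and $y'$ have covariance at most $2\kappa I$, and their laws are close. Chebyshev's inequality along the direction of $\E y-\E y'$ gives $\norm{\E y-\E y'}=O(\sqrt\kappa)$. Hence Lemma~\ref{lem:conc} applies to both. With polynomially many simulated samples we obtain $\Gamma\preceq K_0I$ and
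\[\norm{\Gamma-\Cov T(y)}=O(\Delta\ln^2(1/\Delta)).\]
The vector in Step 6 has covariance $I+(\Cov T(y)-\Gamma)/K_0$. By Fact~\ref{fact:mean}(b), we estimate $\E T$ with error $O(\sqrt{\eta\Delta}\ln(1/\eta))$. By~\eqref{eq:conv}, the new distance is at most $\sqrt{\Delta\Delta_*}$, where $\Delta_*=C\kappa^6\eta\ln^2(1/\eta)\le\Delta_0$ for an absolute constant $C\ge1$. Each round halves $\ln(\Delta/\Delta_*)$. The output is therefore within $2\Delta_*$ of $\N(b^*,\Sigma^*)$.

When $\eta$ is unknown we use Lepski's method. Run the algorithm for each $\eta_j=2^j\eps$ that meets our smallness assumption; a run in which some step is undefined returns $\N(0,I)$. Let $\N_j$ be the output and $\Delta_j=2C\kappa^6\eta_j\ln^2(1/\eta_j)$. The $\N_j$ have explicit densities, so we can estimate their pairwise TV distances to within $\eps$ by sampling. Select the least $j$ whose estimated distance to $\N_k$ is at most $3\Delta_k$ for all $k>j$.

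Let $j^*$ be the least index with $\eta_{j^*}\ge\eta$; if there is none, the claimed bound is trivial. This index passes the test, so $j\le j^*$, and $\N_j$ is within $5\Delta_{j^*}$ of $\N(b^*,\Sigma^*)$. Applying the ReLU and the triangle inequality finishes the proof.
\end{proof}

\section{Lower Bounds}
Following~\cite{KMRRSS94}, we let a learner output any \emph{generator}, meaning a randomized program that samples from a distribution $H$. The time to draw one sample counts toward the learner's running time.\footnote{Programs may draw Gaussian variables. Real numbers are read and written to polynomially many bits, and we suppress the resulting exponentially small errors in the reductions.} This includes networks of any depth and polynomial size.

We use two assumptions, one for each theorem. The \emph{advantage} of a distinguisher is the difference between its acceptance probabilities in the two cases. It may request as many samples as its time allows. From now on $n$ is the dimension of the cryptographic problem, and it is taken large.

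\begin{assumption}[Continuous LWE]\label{as:clwe}
Let $w$ be a fixed, uniformly random unit vector in $\R^n$. Consider samples $(a,\sqrt n\ip{w,a}+e\bmod1)$ with $a\sim\N(0,I_n)$ and $e\sim\N(0,n^{-8})$. There is $c_0>0$ such that no algorithm with running time $2^{c_0n}$ has advantage $2^{-c_0n}$ in distinguishing these from samples whose second entry is uniform and independent.
\end{assumption}

\begin{assumption}[LWE]\label{as:lwe}
There is $\nu>0$ such that the following holds for every constant $c\ge4$. Let $q$ be the least power of two with $q\ge n^c$, and let $s\in\{0,1\}^n$ be fixed and uniformly random. Consider samples $(a,\ip{a,s}+e\bmod q)$, with $a$ uniform in $\Z_q^n$ and $e$ the rounding of $\N(0,n^4)$. No algorithm with running time $2^{n^{1/2+\nu}}$ has advantage $2^{-n^{1/2+\nu}}$ in distinguishing these from uniform samples.
\end{assumption}

Continuous LWE admits a quantum reduction from approximating worst-case lattice problems in dimension $n$ to polynomial factors~\cite{BRST21}. The best known algorithms for those problems take time $2^{\Theta(n)}$. LWE with binary secrets admits such a reduction from dimension $\Theta(n/\ln n)$~\cite{Reg09,BLPRS13}.

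\begin{theorem}[A polynomial loss is necessary]\label{thm:clwe}
Under Assumption~\ref{as:clwe}, for every $C$ there is $c>0$ such that no algorithm with running time $d^C$ has either of the following guarantees.
\begin{itemize}
\item[(a)] For every $Q$, with probability at least $1-1/d$ it outputs a generator $H$ with
\[\TV(H,Q)\le d^{c}\,(\OPT_d(Q)+1/d).\]
\item[(b)] For every $Q$ with $\OPT_d(Q)\le d^{-c}$, with probability at least $2/3$ it outputs some $\widehat W,\widehat b$ with $\TV(\D(\widehat W,\widehat b),Q)\le0.99$.
\end{itemize}
\end{theorem}

\begin{theorem}[No dimension-free guarantee for any generator]\label{thm:lwe}
Under Assumption~\ref{as:lwe}, for every constant $A$ there is no polynomial-time algorithm that, for every $Q$ with $\OPT_d(Q)\le(\ln d)^{-A}$, outputs with probability at least $2/3$ a generator $H$ with $\TV(H,Q)\le0.99$.
\end{theorem}

In both reductions the matrix $W$ of the nearby model is computed from public data. The theorems therefore hold even if the learner is given $W$ and only competes with the models $\D(W,b)$ for $b\in[0,1]^d$.

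\subsection{A ReLU Layer as a Garbled Program}
Take two neurons whose inputs are $z$ and $-z$, each plus a tiny payload. With high probability exactly one is active. So the sign of $z$ chooses which payload is shown, and the ReLU erases the other. We use many such pairs to choose the rows of a linear system. Large Gaussian masks then hide all but one coordinate of its solution.

\begin{definition}
A \emph{switching matrix} consists of $M^+,M^-\in\R^{N\times N}$ and a map $\iota:[N]\to[\ell]$. For $\omega\in\{\pm1\}^\ell$, the $i$-th row of $M(\omega)$ is the $i$-th row of $M^{\omega(\iota(i))}$. We require every $M(\omega)$ to be invertible. For $\beta\in\R^N$, let $F_\beta(\omega)$ be the first coordinate of $M(\omega)^{-1}\beta$.
\end{definition}

Throughout, $\zeta\sim\N(0,1)$ is independent label noise.

\begin{lemma}\label{lem:embed}
Fix a switching matrix. Let $B\ge\max(N,\ell,\norm{M^+},\norm{M^-})$ exceed a large constant, and let $d\ge B^{30}$. Call $\omega$ \emph{good} if $\norm{M(\omega)^{-1}}\le B$. There are a matrix $W\in\R^{d\times d}$, a randomized map $\Enc:\{\pm1\}^\ell\times\R\to\R^d$, and a map $\Dec$ in the opposite direction, all computable in time $\mathrm{poly}(d)$, with the following properties.
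\begin{itemize}
\item[(a)] $WW^T\succeq I_d/d$, and its condition number is at most $B^{30}\le d$.
\item[(b)] For every $\beta$ with $\norm\beta\le B$ there is $b\in[0,1]^d$ such that, for uniform $\omega$, the law of $\Enc(\omega,F_\beta(\omega)+\zeta)$ is within TV distance $\Pr[\omega\text{ is not good}]+1/B$ of $\D(W,b)$.
\item[(c)] If $\omega$ is good, then outside an event of probability at most $1/B$ we have $\Dec(\Enc(\omega,v))=(\omega,v+e)$ with $|e|\le1/B$. Neither $e$ nor the event depends on $v$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\gamma=B^{-10}$, $\tau=B^{-14}$ and $\Lambda=\mathrm{diag}(1,B^4,\dots,B^4)$. Let $z\in\R^\ell$, $r\in\R^N$, $\xi$ and $\xi'$ be independent standard Gaussian vectors. For $c\in\{\pm1\}$, $k\in[\ell]$ and $i\in[N]$, define the pre-activations
\begin{align*}
g_{k,c}&=c\,z_k+\tau\xi_{k,c},\\
g'_{i,c}&=c\,z_{\iota(i)}+\gamma\big(B+\beta_i+(M^c\Lambda r)_i\big)+\tau\xi'_{i,c}.
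\end{align*}
Add independent $\N(0,1)$ coordinates to reach dimension $d$. The mean $b$ of this vector lies in $[0,1]^d$. Its covariance does not depend on $\beta$, and we let $W$ be the square root of the covariance. The first $2(\ell+N)\le4B$ coordinates each have variance at most $2$. So all eigenvalues lie in $[\tau^2,8B]$, which proves (a).

We now define $\Enc(\omega,v)$. Draw $z,r,\xi,\xi'$ as above, and put $h=(v,B^4r_2,\dots,B^4r_N)$. Output
\begin{equation}\label{eq:enc}
\begin{aligned}
x_{k,c}&=|z_k|+\tau\xi_{k,c}&&\text{for }c=\omega_k,\\
x'_{i,c}&=|z_{\iota(i)}|+\gamma\big(B+(M(\omega)h)_i\big)+\tau\xi'_{i,c}&&\text{for }c=\omega_{\iota(i)}.
\end{aligned}
\end{equation}
The coordinates with the opposite value of $c$ are zero. The padding coordinates are independent copies of $\relu(\N(0,1))$.

To prove (b), consider a true sample and let $\omega=\mathrm{sign}(z)$. This string is uniform, and independent of the $|z_k|$ and of $r,\xi,\xi'$. Except with probability $4B^{-3}$, we have $\norm r,\norm\xi,\norm{\xi'}\le B$ and $|z_k|>3B^{-4}$ for all $k$. On this event the first term decides the sign of each $g_{k,c}$ and $g'_{i,c}$, because the other terms total at most $\gamma(2B+B^6)+\tau B\le3B^{-4}$. The sample is then given by~\eqref{eq:enc} with
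\[h=M(\omega)^{-1}\beta+\Lambda r .\]
The first coordinate of this $h$ is $F_\beta(\omega)+r_1$. If $\omega$ is good, the other coordinates have a mean of norm at most $B^2$ and independent noise of standard deviation $B^4$. Removing that mean costs at most $B^{-2}$ in TV distance. Since $4B^{-3}+B^{-2}\le1/B$, this proves (b).

The map $\Dec$ sets $\omega_k=+1$ if $x_{k,+1}>0$, and $\omega_k=-1$ otherwise. It computes $Y_i=(x'_{i,c}-x_{\iota(i),c})/\gamma-B$ with $c=\omega_{\iota(i)}$. It returns $\omega$ and the first coordinate of $M(\omega)^{-1}Y$. On the event above it recovers $\omega$ from an encoding. The entries of $Y-M(\omega)h$ are then $(\tau/\gamma)(\xi'_{i,c}-\xi_{\iota(i),c})$. For good $\omega$ this gives $|e|\le B\cdot\sqrt N\cdot2B^{-3}\le1/B$.
\end{proof}

\subsection{Encoding a Periodic Function}
A \emph{branching program} is a directed acyclic graph with a start node. Each internal node reads one bit of $\omega$ and moves to one of two successors. Each sink carries a real label, which is the output.

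Switching matrices can evaluate any low-degree polynomial in the outputs of branching programs, with the coefficients stored in $\beta$. We take a Taylor polynomial of the cosine. It is accurate on typical inputs and can be huge on the rare remaining ones. Replacing it by the true cosine everywhere is a small corruption, and the result is an LWE-type problem.

\begin{lemma}\label{lem:cos}
Let $1\le L\le n$. Let $a:\{\pm1\}^\ell\to\R^n$, where each coordinate is computed by a branching program with at most $R$ nodes and labels in $[-\sqrt n,\sqrt n]$, and $\ell\le nR$. Put
\[B=nR\,(200n/L)^{2L}\quad\text{and let}\quad d\ge B^{30}.\]
From these programs one can build $W,\Enc,\Dec$ as in Lemma~\ref{lem:embed}, such that every $\omega$ with $\norm{a(\omega)}\le2\sqrt n$ is good and the following holds. Let $\norm u\le7\sqrt n$ and $\phi\in\R$. For uniform $\omega$, let $P$ be the law of $(\omega,\ n\cos(\ip{u,a(\omega)}+\phi)+\zeta)$, and let
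\[p=\Pr\big[\norm{a(\omega)}>2\sqrt n\ \text{ or }\ |\ip{u,a(\omega)}|>L/8\big].\]
Then for some $b\in[0,1]^d$, both $\TV(\Enc(P),\D(W,b))$ and $\TV(\Dec(\Enc(P)),P)$ are at most $2p+2ne^{-L}$.
\end{lemma}

One difficulty remains. A generator produces labeled points of its own choosing, and a reduction that does not know $u$ cannot check the labels. For Theorem~\ref{thm:clwe}(a) we steer the generator toward a held-out point. We condition its output on a block of that point's bits, retrain on the result, and repeat a constant number of times. For Theorem~\ref{thm:clwe}(b) we condition the output network directly. For Theorem~\ref{thm:lwe} we use a domain that is small enough for the reduction to know all labels, but too large for the learner to see more than a few.

\section{Open Problems}
\subsection{The Exponent of $\kappa$}
We have not optimized the exponent $6$. The constant $c$ in Theorem~\ref{thm:clwe} shrinks as the running-time exponent $C$ grows. It is open whether one $c>0$ works for all polynomial-time algorithms, or whether more time buys a smaller power of $\kappa$. Our hard instances have $\kappa$ polynomial in $d$, and the best factor for constant $\kappa$ is also open.

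\subsection{Negative Bias}
The lower bounds apply unchanged when negative biases are allowed. The algorithm does not, because Lemmas~\ref{lem:norm} and~\ref{lem:invert} need neurons, and pairs of neurons, to be active often. It would be interesting to obtain a factor $\mathrm{poly}(\kappa,\ln(1/\eps))$ for arbitrary $b$.

\section{Conclusion}
Gaussians can be learned robustly and efficiently with no dependence on their conditioning. After one ReLU layer, a loss polynomial in the condition number is sufficient and, under lattice assumptions, necessary. The loss persists when the weights are known and the learner may fit an arbitrary generator. Its source is the ReLU's ability to choose, sample by sample, which linear measurements of the latent variable are revealed.

\appendix

\section{Proof of Lemma~\ref{lem:conc}}
We use the Maurey--Pisier inequality $\norm{f-\E f}_{L^p}\le O(\sqrt p)\,\norm{\,\norm{\nabla f}\,}_{L^p}$, which holds for locally Lipschitz functions of a standard Gaussian and $p\ge2$~\cite{Pis86}.

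A unit marginal of $T$ has the form $f=\ip{w,\bar y}+\bar y^TA\bar y$, with $\norm w\le1$, $\norm A_F\le1$ and $A$ symmetric. The vector $\bar y$ is a $\sqrt2$-Lipschitz function of a standard Gaussian. So $\norm{\nabla f}\le\sqrt2(1+2\norm{A\bar y})$ and $\Cov\bar y\preceq2I$. Hence $\E\norm{A\bar y}^2\le2+\norm{\E\bar y}^2=O(1)$. The function $\norm{A\bar y}$ is also $\sqrt2$-Lipschitz, so its $L^p$ norm is $O(\sqrt p)$. This gives $\norm{f-\E f}_{L^p}=O(p)$.

For the second claim, couple $y$ and $y'$ so that they agree outside an event $E$ of probability at most $\Delta$. Let $f$ and $f'$ now be the \emph{centered} marginals of $T(y)$ and $T(y')$ in one unit direction. H\"older's inequality with exponent $\ln(1/\Delta)$ gives
\[\E\big[(|f|^j+|f'|^j)1_E\big]=O(\Delta\ln^j(1/\Delta)),\qquad j=1,2 .\]
Outside $E$, the difference $f-f'$ is a constant. Since $\E[f-f']=0$, this constant is $O(\Delta\ln(1/\Delta))$. Splitting $\E[f^2-f'^2]$ over $E$ and its complement proves the claim. \qed

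\section{Proof of Lemma~\ref{lem:invert}}
Let $\widehat m$ and $\widehat V$ be the given estimates of $\E y$ and $V=\Cov y$. All minimizations below are over one or two variables. A grid search to accuracy $\mathrm{poly}(\eta/d)$ is enough, and we omit this error.

{\bf Diagonal entries.} Let $Y=\relu(\mu_0+\sigma_0G)$ with $G\sim\N(0,1)$. At $(\mu_0,\sigma_0)=(0,1)$, the smooth map $(\mu_0,\sigma_0)\mapsto(\E Y,\E Y^2)$ has Jacobian
\[\begin{pmatrix}1/2&1/\sqrt{2\pi}\\2/\sqrt{2\pi}&1\end{pmatrix},\]
whose determinant is $1/2-1/\pi\ne0$. So $(\mu_0,\sigma_0)\mapsto(\E Y,\Var Y)$ is bi-Lipschitz on the box of side $O(\eta)$ given by Lemma~\ref{lem:norm}. Choose $(\widehat\mu_i,\widehat\sigma_i)$ in this box with image closest to $(\widehat m_i,\widehat V_{ii})$. Then the errors $e_i=|\widehat\mu_i-\mu_i|+|\widehat\sigma_i-\sigma_i|$ satisfy $\sum_ie_i^2=O(e^2)$.

{\bf Off-diagonal entries.} For $i\ne j$, the eigenvalue bound gives $|\rho_{ij}|\le1-1/\kappa$. Write $\Pr_r$ for the law of a standard Gaussian pair $(G,G')$ with correlation $r$. By Gaussian integration by parts (Price's theorem), $V_{ij}=\Psi(\rho_{ij})$, where
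\[\Psi(\rho)=\sigma_i\sigma_j\int_0^\rho\Pr_r\big[G>-\mu_i/\sigma_i,\ G'>-\mu_j/\sigma_j\big]\,dr .\]
Define $\widehat\Psi$ in the same way from the estimated parameters. The integrand is Lipschitz in the two thresholds, so $|\widehat\Psi(\rho)-\Psi(\rho)|=O(|\rho|(e_i+e_j))$. At zero thresholds the integrand is $\arccos(-r)/(2\pi)$, which is the angle formula used in~\cite{WDS19}. Thus on $|\rho|\le1-1/\kappa$,
\[\widehat\Psi'(\rho)\ge\frac{\arccos(1-1/\kappa)}{2\pi}-O(\eta)=\Omega(\kappa^{-1/2}).\]
Let $\widehat\rho_{ij}$ minimize $|\widehat\Psi(\rho)-\widehat V_{ij}|$ on this interval. Then $|\widehat\Psi(\widehat\rho_{ij})-\widehat\Psi(\rho_{ij})|\le2|\widehat\Psi(\rho_{ij})-\widehat V_{ij}|$. Put $\widehat S_{ij}=\widehat\sigma_i\widehat\sigma_j\widehat\rho_{ij}$, with $\widehat\rho_{ii}=1$. For all $i,j$ we obtain
\[|\widehat S_{ij}-S_{ij}|\le O(\sqrt\kappa)\big(|\widehat V_{ij}-V_{ij}|+|\rho_{ij}|(e_i+e_j)\big).\]

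{\bf Summing the errors.} The square of the correlation matrix is at most $\kappa$ times that matrix, so $\sum_j\rho_{ij}^2\le\kappa$ for each $i$. Hence $\norm{\widehat S-S}_F=O(\kappa e)$. Clip the eigenvalues of $\widehat S$ to $[1/(2\kappa),2\kappa]$. This is a Frobenius projection onto a convex set containing $S$, so the error does not grow. The standard bound from Pinsker's inequality (see~\cite[proof of Corollary 1]{WDS19}) now gives
\[\TV(\N(\widehat\mu,\widehat S),\N(\mu,S))=O\big(\norm{S^{-1/2}}\norm{\widehat\mu-\mu}+\norm{S^{-1}}\norm{\widehat S-S}_F\big)=O(\kappa^2e).\qquad\qed\]

\section{Proof of Lemma~\ref{lem:cos}}
For a multi-index $\alpha$, write $|\alpha|=\sum_k\alpha_k$, $\alpha!=\prod_k\alpha_k!$ and $x^\alpha=\prod_kx_k^{\alpha_k}$. If $\norm x^2\le X$ and $X\ge L$, the multinomial theorem gives
\begin{equation}\label{eq:multi}
\sum_{|\alpha|\le L}\frac{x^{2\alpha}}{\alpha!}\le\sum_{j\le L}\frac{X^j}{j!}\le\Big(\frac XL\Big)^L\sum_{j\le L}\frac{L^j}{j!}\le\Big(\frac{eX}L\Big)^L .
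\end{equation}

{\bf The switching matrix.} We build a weighted acyclic graph. For each $k\in[n]$ and each prefix $(\alpha_1,\dots,\alpha_{k-1})$ with sum at most $L$, take a copy of the program for $a_k$. Add one terminal node for each full $\alpha$ with $|\alpha|\le L$. Node $1$ is the start node of the copy with the empty prefix.

An internal node has an edge of weight $1$ to the successor chosen by its bit. Now consider a sink with label $t$ in the copy for $(\alpha_1,\dots,\alpha_{k-1})$. For each $j\ge0$ that keeps the sum at most $L$, it has an edge of weight $t^j/\sqrt{j!}$. This edge goes to the start node of the copy for $(\alpha_1,\dots,\alpha_{k-1},j)$, or to that terminal if $k=n$.

Let $E(\omega)$ be the weighted adjacency matrix, and put $M(\omega)=I-E(\omega)$. Each row depends on at most one bit, and $E(\omega)$ is nilpotent. So $M$ is a switching matrix. Its size is
\[N\le(nR+1)\binom{n+L}L\le2nR\,(6n/L)^L .\]

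{\bf Norms.} An entry of $M(\omega)^{-1}=\sum_jE(\omega)^j$ is a sum of path weights. There is at most one path between any two nodes, because the copies form a tree and movement inside a copy is deterministic. Every copy after the first on a path is entered at its start node, so the sink reached there has label $a_k(\omega)$. The weight of a path is therefore $x^\alpha/\sqrt{\alpha!}$, where $|\alpha|\le L$ and $x$ differs from $a(\omega)$ in at most one coordinate.

If $\norm{a(\omega)}\le2\sqrt n$, then $\norm x^2\le5n$, and~\eqref{eq:multi} bounds the weight by $(14n/L)^{L/2}$. The same bound holds for all entries of $M^\pm$. An operator norm is at most $N$ times the largest entry. So $\norm{M^\pm}\le B$, and every such $\omega$ is good.

{\bf The bias.} The path from node $1$ to terminal $\alpha$ has weight $a(\omega)^\alpha/\sqrt{\alpha!}$. Let $\beta$ vanish off the terminals, and set
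\[\beta_\alpha=n\cos^{(|\alpha|)}(\phi)\,u^\alpha/\sqrt{\alpha!},\]
where $\cos^{(j)}$ is the $j$-th derivative. By~\eqref{eq:multi}, $\norm\beta^2\le n^2(49en/L)^L\le B^2$. Moreover, $F_\beta(\omega)$ is the degree-$L$ Taylor polynomial of $t\mapsto n\cos(t+\phi)$, evaluated at $t=\ip{u,a(\omega)}$. For $|t|\le L/8$ the remainder is at most
\[n|t|^{L+1}/(L+1)!\le n(e/8)^{L+1}\le ne^{-L}.\]
So $P$ is within $p+ne^{-L}$ of the law of $(\omega,F_\beta(\omega)+\zeta)$. Since $1/B\le e^{-L}$, Lemma~\ref{lem:embed}(b) gives the first bound.

For the second bound, use Lemma~\ref{lem:embed}(c). Given $\omega$, the label is a Gaussian of variance one. An independent shift of size at most $1/B$ changes its law by at most $1/B$. The total is at most $p+2/B$. \qed

\section{Proof of Theorem~\ref{thm:clwe}}
Fix $C\ge1$. Let $\lambda>0$ be a small constant, and put
\[L=\lceil\lambda n\rceil,\qquad R=2^{L+1},\qquad d=\lceil B^{30}\rceil,\qquad\eta_0=e^{-\lambda^2n/10^4},\]
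with $B$ as in Lemma~\ref{lem:cos}. Then $1/\eta_0\le d\le\exp(O(\lambda\ln(1/\lambda)n))$. Our distinguishers will run in time $d^{O(C)}$. We fix $\lambda$ so small that this is at most $2^{c_0n}$. Every subroutine is stopped when its time bound expires.

The reduction draws one uniform $\phi\in[0,2\pi)$. It multiplies the second entry of each sample by $2\pi$ and adds $\phi$. Put $u=2\pi\sqrt n\,w$ and $\sigma=2\pi n^{-4}$. In the \emph{planted} case a sample becomes $(a,\theta')$, where
\[\theta'=\theta+\sigma G'\pmod{2\pi},\qquad\theta=\ip{u,a}+\phi,\qquad G'\sim\N(0,1).\]
The \emph{null} case has the same form, with $\theta$ uniform and independent of $a$.

\subsection*{Step 1: Moving the noise from the angle to the label}
The label $n\cos\theta'+\zeta$ is only inverse-polynomially close in law to $n\cos\theta+\zeta$, and we need an exponentially small error. We cancel the noise in the angle with imaginary noise.

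Let $h_v(\theta)=(2\pi)^{-1/2}\exp(-(v-n\cos\theta)^2/2)$. This is an entire, $2\pi$-periodic function of $\theta$. Given $(a,\theta')$, draw $v\sim\N(n\cos\theta',1)$ and $G\sim\N(0,1)$. Discard the sample if $|v|>2n$ or $|G|>n$. Otherwise keep $(a,v)$ with probability
\[\tfrac12\,\mathrm{Re}\big[h_v(\theta'+i\sigma G)/h_v(\theta')\big].\]
The imaginary shift changes $n\cos\theta'$ by at most $2\sigma n^2=O(n^{-2})$, and $|v-n\cos\theta'|\le3n$. So the ratio is $1+O(1/n)$, and the probability is valid.

Given $\theta$, twice the sub-probability density of a kept $v\in[-2n,2n]$ equals
\[\mathrm{Re}\,\E\big[h_v(\theta+\sigma(G'+iG))\,1_{|G|\le n}\big].\]
The law of $G'+iG$ is rotation invariant. By the mean value property, the disk $|G'+iG|\le n$ contributes exactly $(1-e^{-n^2/2})h_v(\theta)$. Off the disk the integrand has modulus at most $2h_v(\theta+\sigma G')$, which contributes at most $2e^{-n^2/2}$ after integration over $v$. Also $\int_{|v|>2n}h_v(\theta)\,dv\le2e^{-n^2/2}$. Hence, with at most $n^2$ attempts, we obtain a pair within TV distance $e^{-\Omega(n^2)}$ of $(a,n\cos\theta+\zeta)$, in both cases.

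\subsection*{Step 2: Discretizing}
Cut $\R$ into $2^L$ intervals of equal standard Gaussian measure, numbered from left to right. Let $\omega\in\{\pm1\}^{\ell}$, with $\ell=nL$, list in binary the intervals containing $a_1,\dots,a_n$. This string is uniform. Let $a_k(\omega)$ be the endpoint nearest zero of the interval containing $a_k$.

The function $a_k(\omega)$ is computed by a decision tree with at most $R$ nodes. The Gaussian tail bound shows that its labels have magnitude at most $\sqrt{2L\ln2}\le\sqrt n$. The bounded intervals have total length at most $2\sqrt n$, and the mean overshoot in each unbounded interval is at most $1$. Hence
\[\E|a_k-a_k(\omega)|\le4\sqrt n\,2^{-L}.\]
Also $\norm{a(\omega)}\le\norm a$, which exceeds $2\sqrt n$ with probability at most $e^{-n/2}$. Since $\ip{u,a}\sim\N(0,4\pi^2n)$, the quantity $p$ of Lemma~\ref{lem:cos} satisfies
\[p\le e^{-n/2}+2\exp\Big(-\frac{(L/8-1)^2}{8\pi^2n}\Big)+\mathrm{poly}(n)\,2^{-L}.\]

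Let $P$ be as in Lemma~\ref{lem:cos}. Let $P'$ be the law of $(\omega,n\cos(\ip{u,a}+\phi)+\zeta)$. Let $S_0$ be the law of the pairs $(\omega,v)$ that the reduction produces. In the planted case, for every $w$ and $\phi$,
\begin{equation}\label{eq:base}
2p+2ne^{-L}\le\eta_0,\qquad\TV(P',P)\le\eta_0,\qquad\TV(S_0,P)\le\eta_0 .
\end{equation}

In both parts of the theorem the reduction holds out one pair $(\omega^*,v^*)\sim S_0$. At a cost of $e^{-\Omega(n^2)}$, we treat it as an exact sample of $P'$ in the planted case. In the null case we treat $v^*$ as $n\cos\theta+\zeta$ with $\theta$ uniform, independent of everything else.

\subsection*{Step 3: Proof of (a)}
Let $r$ be a constant chosen below. Take the $r$ leading bits of each of the $n$ interval numbers. Divide these $rn$ bits into $J\le r/\lambda+1$ blocks of at most $L$ bits. Let $\pi_i$ be the values of the first $i$ blocks in $\omega^*$, and let $P_i$ be $P$ conditioned on $\pi_i$.

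Hardwire $\pi_i$ into the decision trees and apply Lemma~\ref{lem:cos} to the remaining bits. This gives maps $\Enc_i,\Dec_i$ for $P_i$. The average over $\pi_i$ of the corresponding value of $p$ is the original $p$. So by~\eqref{eq:base}, both errors in that lemma have expectation at most $\eta_0$.

For $i=0,\dots,J-1$, the reduction runs the learner on $\Enc_i(S_i)$ and obtains a generator $H_i$. It defines $S_{i+1}$ by drawing from $\Dec_i(H_i)$ until block $i+1$ agrees with $\omega^*$. After $n^22^{L+1}$ failures it returns an arbitrary pair with that block. Sampling from $S_{i+1}$ calls only $H_i$, so the costs of the rounds add, and the total is $d^{O(C)}$. Finally the reduction draws a label $\widehat v$ from $S_J$. It clips $v^*$ and $\widehat v$ to $[-2n,2n]$ and accepts with probability
\[\frac12+\frac{v^*\widehat v}{8n^2}.\]
In the null case $v^*$ is symmetric and independent of $\widehat v$, so the acceptance probability is $1/2$.

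{\bf Error in the planted case.} Let $e_i=\E\TV(S_i,P_i)$, where the expectation is over all randomness. The learner's input has $\E\OPT_d\le e_i+\eta_0$. Its guarantee and $1/d\le\eta_0$ give
\[\E\TV(H_i,\Enc_i(S_i))\le d^c(e_i+2\eta_0)+\eta_0 .\]
By the triangle inequality,
\[e_i':=\E\TV(\Dec_i(H_i),P_i)\le d^c(e_i+2\eta_0)+e_i+2\eta_0\le2d^c(e_i+2\eta_0).\]
Block $i+1$ of $\omega^*$ is uniform and independent of everything used so far. If two joint laws are at distance $t$, then their conditional laws given one component are at average distance at most $2t$, under either marginal. Also, the block values that have less than half their uniform probability under $\Dec_i(H_i)$ form a fraction at most $2\TV(\Dec_i(H_i),P_i)$. For all other values the rejection step fails with probability at most $e^{-n^2}$. Therefore
\[e_{i+1}\le4e_i'+\eta_0\le25d^c\max(e_i,\eta_0),\qquad\text{and so}\qquad e_J\le(25d^c)^J\eta_0 .\]

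{\bf Signal in the planted case.} Given $u,\phi,\pi_J$, the labels $v^*$ and $\widehat v$ are independent. At a cost of $e_J+2\eta_0$ in TV distance, both are drawn from $P'$ conditioned on $\pi_J$. Clipping has a negligible effect on such labels. Averaging over $\phi$, their product has mean
\[n^2\,\E\Big(\E\big[\cos(\ip{u,a}+\phi)\mid u,\phi,\pi_J\big]\Big)^2=\frac{n^2}2\,\E_u\prod_{k=1}^nf(u_k).\]
Here $f(x)=\E\,|\E[e^{ixG}\mid\mathcal I]|^2$, where $G\sim\N(0,1)$ and $\mathcal I$ is the one of $2^r$ equiprobable intervals that contains $G$.

Let $\varsigma=\E\Var(G\mid\mathcal I)$, which tends to zero as $r$ grows. Let $G'$ be a conditionally independent copy of $G$ given $\mathcal I$. Then $f(x)=\E\cos(x(G-G'))\ge1-\varsigma x^2$. Jensen's inequality also gives $f(x)\ge|\E e^{ixG}|^2=e^{-x^2}$. Use the first bound when $\varsigma x^2\le1/2$ and the second otherwise. This gives
\[-\ln f(x)\le2\varsigma(x^2+x^4)\qquad\text{for all }x .\]
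Since $\E[u_k^2+u_k^4]=O(1)$, Jensen's inequality yields $\E_u\prod_kf(u_k)\ge e^{-O(\varsigma n)}$.

Choose $r$ so large that this is at least $\max(\eta_0^{1/4},2^{-c_0n/2})$. This bounds $J$ by a constant. Then choose $c>0$ so small that $(25d^c)^J\le\eta_0^{-1/2}$. The advantage is at least
\[\tfrac1{16}\max(\eta_0^{1/4},2^{-c_0n/2})-O(\eta_0^{1/2})\ge2^{-c_0n},\]
which contradicts Assumption~\ref{as:clwe}.

\subsection*{Step 4: Proof of (b)}
We use a standard consequence of log-concave sampling~\cite{LV07}. Suppose a polyhedron, given by rational inequalities, has standard Gaussian measure at least $2^{-s}$. Then the Gaussian conditioned on it can be sampled to TV error $1/n$, in time polynomial in $n$, $s$ and the length of the description. (After intersection with a cube of polynomial side, the polyhedron contains a ball of radius $2^{-\mathrm{poly}}$. Linear programming finds such a ball, which supplies the starting point.)

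Choose $c$ with $2\eta_0\le d^{-c}$. Run the learner on $Q=\Enc(S_0)$ and let $H=\D(\widehat W,\widehat b)$ be its output. Write $\Dec(x)=(\omega(x),v(x))$. The event $\omega(x)=\omega^*$ prescribes the signs of $\ell$ affine functions of the latent variable of $H$, so it is a polyhedron. Sample $x$ from $H$ conditioned on this event, using $s=\ell+10$. Accept if $|v(x)-v^*|\le2\ln n$.

In the null case $v^*$ is independent of $x$. For uniform $\theta$, the value $n\cos\theta$ lies in any given interval of length $4\ln n$ with probability $O(\sqrt{\ln(n)/n})$. So we accept with probability $o(1)$.

In the planted case $\OPT_d(Q)\le2\eta_0$ by~\eqref{eq:base}. So $\TV(H,Q)\le0.99$ with probability at least $2/3$; assume this. Let $E$ be the set of $x$ with
\[|v(x)-n\cos(\ip{u,a(\omega(x))}+\phi)|\le\ln n .\]
Since $\Dec(Q)$ is within $o(1)$ of $P$, we have $Q(E)=1-o(1)$, and $\omega(x)$ is nearly uniform under $Q$.

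Call a string \emph{heavy} if its probability under $H$ exceeds $1000\cdot2^{-\ell}$, and \emph{light} if it is below $2^{-\ell}/1000$. At most a $0.001$ fraction of strings are heavy. So the event that $x\in E$ and $\omega(x)$ is not heavy has probability at least $0.999-o(1)$ under $Q$, and at least $0.009-o(1)$ under $H$. Light strings have total probability at most $0.001$ under $H$. Summing over strings that are neither heavy nor light,
\[\sum_\omega2^{-\ell}H(E\mid\omega)\ge\frac1{1000}\sum_\omega H(\omega)H(E\mid\omega)\ge7\cdot10^{-6}.\]
The conditional sampler works for all these strings. Also $v^*$ is within $\ln n$ of $n\cos(\ip{u,a(\omega^*)}+\phi)$ with probability $1-o(1)$. So we accept with probability $\Omega(1)$, which contradicts Assumption~\ref{as:clwe}. \qed

\section{Proof of Theorem~\ref{thm:lwe}}
Suppose a learner as in the theorem runs in time $d^C$, where $C$ and $A$ are positive integers. Put
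\[L=\lceil\sqrt n\ln n\rceil,\qquad D=2^{\lceil\sqrt n\ln^2n\rceil},\qquad R=D^2,\qquad d=D^{180},\qquad K=180C+1 .\]
The number $B$ of Lemma~\ref{lem:cos} is at most $nD^2n^{2L}\le D^6$, so $d\ge B^{30}$. We use Assumption~\ref{as:lwe} with $c=2K+A+4$, and we put $m=n\log_2q\le n^2$.

\subsection*{Step 1: A pseudorandom table}
For $j\in[D]$, draw public uniform matrices $U_{1,j}\in\Z_q^{m\times n}$ and $U_{i,j}\in\{0,1\}^{m\times m}$ for $2\le i\le K$. Starting from $y_\emptyset=s$, define
\[y_{j_1\dots j_i}=U_{i,j_i}\,y_{j_1\dots j_{i-1}}+e_{j_1\dots j_i}\pmod q,\]
where all noise entries are independent and distributed as in the assumption. Identify $(j_1,\dots,j_K)$ with a string $\omega$ of $\ell=K\log_2D$ bits. Let $Y(\omega)$ be the first coordinate of $y_{j_1\dots j_K}$.

We claim that no algorithm running in time $D^{O(1)}$, given the public matrices, distinguishes the table $Y$ from a uniform table with constant advantage. Replace the vectors by uniform ones level by level. Within a level, treat the children of one parent at a time. There are at most $KD^K$ steps, and the first is exactly the LWE problem.

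In a later step the parent $y$ is uniform in $\Z_q^m$ and is used only for its children. These form $Dm$ samples $(x,\ip{x,y}+e)$ with $x$ uniform in $\{0,1\}^m$. We obtain such samples from LWE samples $(a,t)$ as follows. Let $x$ be the binary expansion of $a$, and output $(x,t+\ip{x,y'})$ for one fixed uniform $y'\in\Z_q^m$. We have $\ip{a,s}=\ip{x,y''}$, where $y''$ has entries $2^ls_k$. So the new secret $y'+y''$ is uniform. Uniform samples are mapped to uniform samples. The reduction simulates all other parents itself, with the same matrices.

A distinguisher for the table therefore solves LWE in time $D^{O(1)}$ with advantage $D^{-O(1)}$. Since $\ln D=O(\sqrt n\ln^2n)$, the claim follows from Assumption~\ref{as:lwe}.

\subsection*{Step 2: The encoded table is close to a rectified Gaussian}
Let $q\,a(\omega)\in\{0,\dots,q-1\}^n$ be the first row of $U_{K,j_K}\cdots U_{1,j_1}$ modulo $q$. Each entry is a sum of $m^{K-1}$ products of $K$ matrix entries. A branching program computes it by remembering the current term, the position in that term, the running product and the running sum. It reads one digit $j_i$ at a time. It has $O(DKm^Kq^2)\le R$ nodes and labels in $[0,1)$. So Lemma~\ref{lem:cos} applies, and every $\omega$ is good.

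Given a table $Y$, put
\[\theta(\omega)=2\pi Y(\omega)/q-\pi\sum_ka_k(\omega),\]
and let $Q$ be the law of $\Enc(\omega,n\cos\theta(\omega)+\zeta)$ for uniform $\omega$.

Suppose $Y$ is the pseudorandom table. With probability $1-o(1)$ all noise entries are at most $n^3$ in magnitude. Put $u_k=\pi(2s_k-1)$. Unrolling the recursion shows that, modulo $2\pi$, every $\theta(\omega)$ is within
\[2\pi Km^{K-1}n^3/q=O(n^{-A-3})\]
of $\ip{u,a(\omega)}$. The signs of $u$ are uniform and independent of the public matrices. By Hoeffding's inequality, $\E p\le2\exp(-L^2/(128\pi^2n))$, which is smaller than any inverse polynomial in $n$. Markov's inequality and Lemma~\ref{lem:cos} give, with probability $1-o(1)$,
\[\OPT_d(Q)\le2p+2ne^{-L}+O(n^{-A-2})\le n^{-A}\le(\ln d)^{-A}.\]

\subsection*{Step 3: A generator distinguishes the table}
Run the learner on $Q$. It sees at most $d^C=D^{K-1}$ samples. Draw one point $x$ from its generator, and let $(\omega,v)=\Dec(x)$. Accept if $\omega$ was not used in any training sample and $|v-n\cos\theta(\omega)|\le\ln n$.

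Suppose $Y$ is pseudorandom, and fix the training samples. There are $D^K$ strings, so by Lemma~\ref{lem:embed}(c) a fresh point from $Q$ is accepted with probability $1-o(1)$. With probability at least $2/3-o(1)$, the generator is within $0.99$ of $Q$. So we accept with probability at least $1/150-o(1)$.

Suppose $Y$ is uniform. For an unused string $\omega$, the entry $Y(\omega)$ is uniform and independent of the learner's view and of $x$. So we accept with probability $O(\sqrt{\ln(n)/n}+1/q)=o(1)$.

This test runs in time $D^{O(1)}$ and has constant advantage, which contradicts Step 1. \qed

\end{document}
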